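# THE SMALLEST POSSIBLE BIAS IN NONPARAMETRIC ESTIMATION OF THE RENEWAL FUNCTION

Claude

*Autonomous unpublished manuscript*

We determine how far the bias of the empirical renewal function can be reduced. For lifetime distributions on a fixed compact interval in $(0,\infty)$, its worst-case bias in the weighted supremum norm of Grübel and Pitts has exact order $1/n$, and no monotone estimator achieves a smaller order. For this class, the best order under a polynomial bound on the weighted variance is $1/(n\log n)$, attained without changing the limit law. Without restrictions it is $1/n^2$. For arbitrary lifetime distributions with $U(t)\le K$ we find the order of the sample size needed for a prescribed bias and variance. Bias $\varepsilon$ alone requires a sample of order $\sqrt K\log(K/\varepsilon)$.

*AMS subject classifications.* Primary 60K05; secondary 62G05, 60E15.

*Key words and phrases.* Renewal functions, minimax bias, analytic continuation, Littlewood–Offord inequality.

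## 1. Introduction

A component that is replaced under warranty whenever it fails costs its manufacturer, up to time $t$, a multiple of
$$N(t)=\#\{k\ge0:\ X_1+\dots+X_k\le t\}.$$
If the lifetimes $X_i$ are independent with distribution $F$, the mean of $N(t)$ is given by the renewal function $U=U_F=\sum_{k\ge0}F^{\star k}$. When the costs of many different components are estimated from separate samples and then added, the random errors tend to cancel, but the biases need not.

Grübel and Pitts (1993) estimate $U$ by the empirical renewal function $\hat U_n=\sum_k\hat F_n^{\star k}$, where $\hat F_n$ is the empirical distribution of $X_1,\dots,X_n$. They prove consistency, asymptotic normality and validity of the bootstrap in a weighted supremum norm on the whole line. In their subsection 4.2 they identify bias as the reason why the estimator of Frees (1986) might sometimes be preferred. That estimator sums unbiased estimators of the first $n$ convolution powers, so it breaks down once $U(t)$ exceeds $n+1$. This leaves open how large the bias of $\hat U_n$ is in their norm, and whether any estimator does better.

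We answer both questions, up to constants, for lifetimes bounded away from zero and infinity. We also solve the corresponding problem at a single time for arbitrary lifetimes. The lower bounds come from two-point distributions. The main work is to show that, in order of magnitude, the full nonparametric problem is no harder than these examples.

The basic idea is to embed the renewal functional in a family of functionals indexed by a complex parameter $s$. The renewal function corresponds to $s=0$, and the members with large $\operatorname{Re}s$ can be estimated from few observations. A contour integral leads back to $s=0$. This requires bounds for renewal measures with complex "probabilities," which we obtain from a complex version of the Littlewood–Offord inequality.

Section 2 states the results and Section 3 proves them. Section 4 discusses earlier work and the limits of the results.

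## 2. Main results

We use the same letter for a measure and its distribution function. The norm of Grübel and Pitts (1993) is
$$\|f\|=\|f\|_{0,-1}=\sup_{t\in\mathbb R}\frac{|f(t)|}{1+t^+}.$$
Their space $D_{0,-1}$ consists of the cadlag $f$ for which $f(t)/(1+t^+)$ has finite limits at $\pm\infty$.

For $b>1$ let $\mathscr F_b$ be the set of all distributions on $[1,b]$. Other compact intervals in $(0,\infty)$ reduce to this case by scaling. An estimator $T$ is a family of integrable statistics $T(t)=T(t;X_1,\dots,X_n)$. Its worst-case bias and standard deviation are
$$B(T)=\sup_{F\in\mathscr F_b}\|E_FT-U_F\|,\qquad \sigma(T)=\sup_{F\in\mathscr F_b}\|(\operatorname{var}_FT)^{1/2}\|.$$

For fixed $t$ and $n\ge t$, Frees' estimator is exactly unbiased on $\mathscr F_b$. Uniformly in $t$, however, there are three barriers.

**THEOREM 2.1.** *There is an absolute constant $c>0$ such that the following hold for all $b>1$, $n\ge2$ and all estimators $T$.*

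(i) *If $T(t)$ is nondecreasing in $t$, then $B(T)\ge c/n$.*

(ii) *If $\sigma(T)\le M$, where $1\le M<\infty$, then $B(T)\ge c/(n\log(nM))$.*

(iii) *In all cases, $B(T)\ge c/n^2$.*

Part (i) covers every estimator whose values are renewal functions. Part (ii), with $M$ a power of $n$, covers jackknife and bootstrap corrections of $\hat U_n$ of any fixed order. All three bounds are attained.

**THEOREM 2.2.** *For each $b>1$ there is a constant $C$ such that the following hold for all $n\ge2$.*

(i) $B(\hat U_n)\le C/n$.

(ii) *For each $H\in[1,n]$ there is a $D_{0,-1}$-valued estimator $T_{n,H}$ with*
$$B(T_{n,H})\le\frac{C}{nH},\qquad \|T_{n,H}-\hat U_n\|\le\frac{Ce^H}{n}\quad\text{for every sample in }[1,b]^n.$$

Take $H=\min\{n,\frac12\log(nM)\}$ and note that $\|\hat U_n\|\le1$. For $n\ge n_0(b)$ and $2\le M\le\infty$ we obtain
$$\inf\{B(T):\sigma(T)\le M\}\asymp\frac1{n\min\{n,\log(nM)\}},$$
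with constants depending only on $b$.

The choice $H=\frac14\log n$ gives $\sqrt n\,\|T_{n,H}-\hat U_n\|\le Cn^{-1/4}$. For $F\in\mathscr F_b$ this estimator is therefore strongly consistent and has the Gaussian limit in Theorem 2.2 of Grübel and Pitts (1993). Its worst-case bias is smaller than that of $\hat U_n$ by a factor of order $\log n$, and no estimator with polynomially bounded $\sigma(T)$ gains more.

We next drop all support and moment conditions on the lifetimes. Fix $t\ge0$. Let $n(K,\varepsilon,M)$ be the smallest sample size for which some statistic $T$ satisfies
$$|E_FT-U_F(t)|\le\varepsilon,\qquad \operatorname{var}_FT\le M^2$$
for every distribution $F$ on $[0,\infty)$ with $U_F(t)\le K$.

**THEOREM 2.3.** *For $K\ge4$, $0<\varepsilon\le1/4$ and $K\le M\le\infty$,*
$$n(K,\varepsilon,M)\asymp\sqrt K\,\log(K/\varepsilon)+\frac{K\log^2(K/\varepsilon)}{\log(M/\varepsilon)},$$
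*with absolute constants. The last term is zero if $M=\infty$.*

Thus a process with $K$ expected renewals can be assessed almost without bias from about $\sqrt K\log K$ lifetimes, at the price of a very large variance.

Our last result allows steps of both signs and determines the minimal bias up to a logarithm.

**THEOREM 2.4.** *For $b>1$ let $\mathscr G_b$ be the set of distributions on $\mathbb R$ with $EX\ge1$ and $EX^4\le b^4$. Then, for $n\ge2$,*
$$\frac c{n^2}\le\inf_T\sup_{F\in\mathscr G_b}\|E_FT-U_F\|\le\frac{C(b)\log n}{n^2}.$$

## 3. Proofs

Subsection 3.1 introduces random walks with complex weights. Their mass on half-lines is bounded in subsection 3.2, and their mass on short intervals in subsection 3.3. Subsection 3.4 contains the extrapolation. In subsection 3.5 we compare $\hat U_n$ with Frees' estimator, and subsection 3.6 collects facts about polynomials. The theorems are proved in subsection 3.7.

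Positive constants $c,C$ may change from line to line. They may depend on $b$ where $b$ occurs, and are otherwise absolute.

### 3.1. Complex random walks

Let $0<\kappa\le1/2$. A complex power series $a(w)=\sum_{j\ge0}a_jw^j$ is *$\kappa$-admissible* if $a(1)=1$, if $\beta:=a'(1)$ is real and at least $1/4$, and if
$$|a_j|\le\kappa^{-1}e^{-\kappa j},\qquad |a(e^{i\theta})|\le e^{-\kappa(1-\cos\theta)}\quad(\theta\in\mathbb R).$$
In subsections 3.1–3.3 such a series is fixed. The letter $\Lambda$ denotes quantities of the form $\kappa^{-C}$.

For $x\in\mathbb R^k$ let $a[x]$ be the convolution of the $k$ measures $\sum_ja_j\delta_{jx_i}$, with $a[x]=\delta_0$ if $k=0$. Its Fourier transform is bounded in modulus by $e^{-\kappa D_x}$, where
$$D_x(\xi)=\sum_i(1-\cos\xi x_i).$$
The square root of a function of this form is subadditive. In the expansion
$$a[x]=\sum a_{j_1}\cdots a_{j_k}\delta_{j_1x_1+\dots+j_kx_k},$$
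the terms with $\max_ij_i>J$ have total variation at most
$$\Lambda^ke^{-\kappa J}.\tag{3.1}$$

Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Put $\psi(y)=\chi(y)-\chi(2y)$. Then $0\le\psi\le1$, $\psi$ vanishes off $[1/2,2]$, and
$$\sum_{l\in\mathbb Z}\psi(2^ly)=1\{y>0\},\qquad\sum_{l\ge0}\psi(2^ly)=\chi(y)1\{y>0\}.\tag{3.2}$$
For a finite complex measure $\nu$ write
$$m_l(\nu,t)=\int\psi(2^l(y-t))\,\nu(dy).$$
A *bump* is a smooth function that vanishes off $[0,3]$ and whose first three derivatives are bounded by an absolute constant. For a bump $g$, Fourier inversion gives
$$\Big|\int g(2^l(y-t))\,\nu(dy)\Big|\le C\int\frac{|\hat\nu(2^l\xi)|}{(1+|\xi|)^3}\,d\xi.\tag{3.3}$$

The first lemma is classical [see Esseen (1968)].

**LEMMA 3.1.** *Let $D(\xi)=\int(1-\cos\xi z)\,\Pi(dz)$, where $\Pi$ is a finite measure, and let $I$ be an interval of length $\Theta$. Then*
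$$\frac1\Theta\int_Ie^{-D(\xi)}\,d\xi\le C\Big(\int\min(1,\Theta^2z^2)\,\Pi(dz)\Big)^{-1/2}.$$

PROOF. Put $v(z)=\min(1,\Theta^2z^2)$ and $V=\int v\,d\Pi$. By Jensen's inequality, $e^{-D(\xi)}$ is at most the mean of $\exp\{-V(1-\cos\xi z)/v(z)\}$ under $v\,d\Pi/V$. For $A>0$, the average of $e^{-A(1-\cos\xi z)}$ over $\xi\in I$ is at most $C(Av(z))^{-1/2}$. Take $A=V/v(z)$. □

In particular, if all $x_i\ge1/2$ and $|I|\ge1/b$, then
$$\frac1{|I|}\int_Ie^{-\kappa D_x(\xi)/2}\,d\xi\le\Lambda k^{-1/2}.\tag{3.4}$$
Put
$$\omega_k(t)=\Big(1+k^{-1}\big(t-\beta\textstyle\sum_{i\le k}x_i\big)^2\Big)^{-1}.$$

**LEMMA 3.2.** (i) *Let $x,u\in\mathbb R^k$, and let $\rho$ be $a[x-u]$ shifted by $\beta\sum u_i$. Then, with $|u|$ the Euclidean norm,*
$$|\widehat{a[x]}(\xi)-\hat\rho(\xi)|\le\Lambda|\xi|\,|u|\int_0^1e^{-\kappa D_{x-vu}(\xi)/2}\,dv.$$

(ii) *If $x\in[1,b]^k$, $l\ge0$ and $g$ is a bump, then*
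$$\Big|\int g(2^l(y-t))\,a[x](dy)\Big|\le\Lambda k^{-1/2}\omega_k(t).$$

PROOF. Let $\tilde a(\theta)=e^{-i\beta\theta}a(e^{i\theta})$. Then $|\tilde a''|\le\Lambda$ and $\tilde a'$ vanishes on $2\pi\mathbb Z$, so $|\tilde a'(\theta)|\le\Lambda\sqrt{1-\cos\theta}$.

Put $\Phi(\theta_1,\dots,\theta_k)=\prod\tilde a(\theta_i)$ and $D=\sum(1-\cos\theta_i)$. By the product rule, the gradient of $\Phi$ has norm at most $\Lambda\sqrt De^{-\kappa D}$, and its Hessian has operator norm at most $\Lambda(1+D)e^{-\kappa D}$. Both bounds are at most $\Lambda e^{-\kappa D/2}$. The left side of (i) equals $|\Phi(\xi x)-\Phi(\xi(x-u))|$, so (i) follows.

For (ii) let $\Delta=t-\beta\sum x_i$. If $|\Delta|\le6\sqrt k$, use (3.3) and (3.4). Otherwise $g_1(v)=g(v)\Delta^2(\Delta+2^{-l}v)^{-2}$ is a bump, and the integral equals
$$\Delta^{-2}\int g_1(2^l(y-t))\big(y-\beta\textstyle\sum x_i\big)^2\,a[x](dy).$$
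The Fourier transform of the measure appearing here has modulus
$$\Big|\frac{d^2}{d\xi^2}\Phi(\xi x)\Big|\le\Lambda ke^{-\kappa D_x(\xi)/2}.$$
Apply (3.3) and (3.4) again. □

### 3.2. Counting scales

The total variation of $a[x]$ can grow exponentially in $k$, and (3.3) controls only one scale $l$ at a time. We show that few scales matter.

**LEMMA 3.3.** *Let $x\in\mathbb R^k$, $k\ge1$, $t,h\in\mathbb R$ and $0<\eta\le1/2$. There are at most $\Lambda\log^3(k/\eta)$ integers $l$ such that $|m_l(a[x],t+jh)|>\eta$ for some integer $j$ with $|j|\le1/\eta$.*

PROOF. Let $r=\lceil C\kappa^{-1}\log(1/\eta)\rceil$ with $C$ large. Choose $y_1,\dots,y_r$ successively, $y_p$ being a coordinate of $x$ farthest from
$$Q_{p-1}=\Big\{\sum_{i<p}c_iy_i:\ c_i\in\{-1,0,1\}\Big\}.$$
Let $x_i'$ be a point of $Q_r$ nearest to $x_i$, and let $\delta=\max_i|x_i-x_i'|$.

First suppose that $2^l\delta\ge1$. Each $y_p$ has distance at least $\delta$ from $Q_{p-1}$. Hence the $y_p$ are distinct coordinates of $x$, and their subset sums are $\delta$-separated.

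The function $e^{-\kappa D_y}$ is the characteristic function of $Y=\sum\epsilon_py_p$, where the $\epsilon_p$ are independent symmetrized Poisson$(\kappa/2)$ variables. The law of $\epsilon_p$ is a mixture that gives weight $\kappa/2$ to the uniform law on $\{0,1\}$. Condition on which variables use this component and on the values of the others. It follows that $Y$ lies in any half-open interval of length $\delta$ with probability at most $(1-\kappa/4)^r$. By (3.3), for every $t'$,
$$|m_l(a[x],t')|\le C\int\frac{e^{-\kappa D_y(2^l\xi)}}{1+\xi^2}\,d\xi\le CEe^{-2^l|Y|}\le C(1-\kappa/4)^r\le\eta.$$
These $l$ are therefore not counted.

Next, the transforms of $a[x]$ and $a[x']$ differ by at most $\Lambda k\delta|\xi|$. So, for all but $\Lambda\log(k/\eta)$ of the remaining $l$,
$$\sup_{t'}|m_l(a[x]-a[x'],t')|\le\eta/2.$$
Truncate $a[x']$ at $J=\Lambda(k+\log(1/\eta))$, so that (3.1) is at most $\eta/2$. If one of these $l$ is counted, the truncated measure has an atom in the support of $\psi(2^l(\cdot-t-jh))$. Thus there is a vector $v\in\mathbb Z^{r+2}$, with entries bounded by $J'=kJ+1/\eta$, such that
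$$2^{-l-1}\le v\cdot(y_1,\dots,y_r,h,t)\le2^{-l+1}.$$

By Cramer's rule, any $r+3$ such vectors satisfy a nontrivial integer linear relation with coefficients bounded by $A=(r+2)!\,J'^{\,r+2}$. Suppose that their indices $l$ were pairwise at least $\log_2(12A)$ apart. The scalar products would then decrease by successive factors of at least $3A$, and the first term of the relation with a nonzero coefficient could not be cancelled. Hence at most
$$(r+2)\lceil\log_2(12A)\rceil\le\Lambda\log^3(k/\eta)$$
of these $l$ are counted. □

**COROLLARY 3.4.** *For all $k\ge0$, $x\in\mathbb R^k$ and $t\in\mathbb R$,*
$$|a[x]((-\infty,t])|\le\Lambda\log^3(k+2).$$

PROOF. By (3.2) the mass equals $1-\sum_lm_l(a[x],t)$, and $|m_l|\le C$ by (3.3). Now use Lemma 3.3 in the identity $\sum_l|m_l|=\int_0^C\#\{l:|m_l|>\eta\}\,d\eta$. □

### 3.3. A Littlewood–Offord inequality

For the exact orders in Theorem 2.2 we need a count that does not involve $\log k$.

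**LEMMA 3.5.** *Let $x\in[1,b]^k$, $t\in\mathbb R$ and $0<\gamma\le1/2$. There are at most $\Lambda\log^3(1/\gamma)$ integers $l\ge0$ with $|m_l(a[x],t)|>\gamma k^{-1/2}$.*

PROOF. Call such $l$ *large*. The symbols $\Gamma,\Gamma_1,\dots$ denote quantities of the form $(\kappa\gamma)^{-C}$. Let $l^*$ be large and put $\Theta=2^{l^*}$. It suffices to bound the number of large $l\le l^*$ independently of $l^*$.

*Step 1: $x$ is close to a lattice.* For $j\in\mathbb Z$ let $d_j$ be the minimum of $D_x$ on $[j,j+1]$. By (3.3) and (3.4),
$$\gamma\le\Lambda\sum_j\Theta^{-1}(1+|j|/\Theta)^{-3}e^{-\kappa d_j/2}.$$
Call $[j,j+1]$ *good* if $d_j\le\Gamma_1$, where $\Gamma_1$ is so large that the other intervals contribute at most $\gamma/2$. Some interval $I_0$ of length $\Theta$ then contains at least $\Theta/\Gamma_2$ good intervals.

If $\Theta\le100\Gamma_2$, then $l^*\le\log_2(100\Gamma_2)$ and we are done. Otherwise there are two good intervals whose left endpoints differ by between $10$ and $12\Gamma_2$. Subtracting their minimizers gives $\xi_1\in[9,\Gamma]$ with $D_x(\xi_1)\le4\Gamma_1$.

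Write $\xi_1x_i=2\pi c_i+y_i$ with $c_i\in\mathbb Z$ and $|y_i|\le\pi$. Then $1\le c_i\le\Gamma$ and $\sum y_i^2\le\Gamma$. Define
$$z_{ij}=c_jx_i-c_ix_j=\frac{c_jy_i-c_iy_j}{\xi_1},\qquad D^*(\xi)=\frac1k\sum_{i,j}(1-\cos\xi z_{ij}).$$
The first expression for $z_{ij}$ gives $D^*\le\Gamma D_x$. The second gives $D^*\le\Gamma$ on $[-1,1]$. By subadditivity of $\sqrt{D^*}$, we have $D^*\le\Gamma_3$ on every good interval.

The average of $e^{-D^*/\Gamma_3}$ over $I_0$ is therefore at least $1/(e\Gamma_2)$, and Lemma 3.1 yields
$$\frac1k\sum_{i,j}\min(1,\Theta^2z_{ij}^2)\le\Gamma_4.$$
Choose $j$ minimizing the sum over $i$. Put $h=x_j/c_j\in[1/\Gamma,b]$ and $u_i=x_i-hc_i=z_{ij}/c_j$. Then
$$\sum_i\min(1,\Theta^2u_i^2)\le\Gamma_4.\tag{3.5}$$

*Step 2: reduction to few coordinates.* If $k\le2\Gamma_4$, apply Lemma 3.3 with $\eta=\gamma k^{-1/2}$. Otherwise let $x^*$ consist of the coordinates with $|u_i|>1/\Theta$, together with one zero coordinate, which does not change $a[x^*]$. By (3.5), $x^*$ has at most $\Gamma_4+1$ entries. The other coordinates number at least $k/2$ and satisfy $\sum u_i^2\le\Gamma_4/\Theta^2$.

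Form $\rho$ from these other coordinates as in Lemma 3.2(i). That lemma, (3.3) and (3.4) give
$$|m_l(a[x]-\rho\star a[x^*],t)|\le\Gamma2^l\Theta^{-1}k^{-1/2}\qquad(l\ge0).$$
This is at most $\gamma k^{-1/2}/2$ for all but $C\log\Gamma$ of the $l\in[0,l^*]$. Discard the exceptions.

The measure $\rho$ lives on a translate of $h\mathbb Z$. By Fourier inversion and (3.4), its atoms have modulus at most $\Lambda k^{-1/2}$. Hence there is $t'\in[0,h)$ such that every remaining large $l\le l^*$ satisfies
$$\sum_{j\in\mathbb Z}|m_l(a[x^*],t'+jh)|\ge\gamma/\Lambda.$$
Each real number lies in the support of at most $1+2/h$ of the test functions in this sum. By (3.1), applied to $x^*$ with $J$ a sufficiently large $\Gamma$, the terms with $|j|>\Gamma_5$ contribute at most half of the right side. Thus one term with $|j|\le\Gamma_5$ exceeds $1/\Gamma_6$, where we may take $\Gamma_6\ge\Gamma_5$.

By Lemma 3.3, applied to $x^*$ with $\eta=1/\Gamma_6$, this happens for at most $\Lambda\log^3(1/\gamma)$ values of $l$. □

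**PROPOSITION 3.6.** *Let $x_1,x_2,\ldots\in[1,b]$, let $I$ be an interval of length at most $b$, and let $t\in I$. Then*
$$|a[x_1,\dots,x_k](I)|\le\Lambda k^{-1/2}\omega_k(t)^{3/4}\quad(k\ge1),\qquad\sum_{k\ge0}|a[x_1,\dots,x_k](I)|\le\Lambda.$$

PROOF. By splitting and taking limits, we may assume in the first assertion that $I=(t_1,t_2]$ with $t_2-t_1\le1$. Then
$$1_I(y)=\chi(y-t_1)1\{y>t_1\}-\chi(y-t_2)1\{y>t_2\}+\{\chi(y-t_2)-\chi(y-t_1)\}.$$
The last term is a bump in $y-t_1$, so Lemma 3.2(ii) applies to it. For the first two terms we use (3.2). Lemmas 3.2(ii) and 3.5 give
$$\sum_{l\ge0}|m_l(a[x],t_i)|\le\Lambda k^{-1/2}\int_0^{\Lambda\omega_k(t)}\log^3(2+1/\gamma)\,d\gamma\le\Lambda k^{-1/2}\omega_k(t)^{3/4}.$$

For the second assertion let $k_0\ge1$ minimize $|t-\beta\sum_{i\le k}x_i|$. Since $\beta x_i\ge1/4$, this quantity is at least $|k-k_0|/8$ for every $k\ge1$. Finally,
$$\sum_{k\ge1}k^{-1/2}\big(1+(k-k_0)^2/k\big)^{-3/4}\le C,$$
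as is seen by treating $k<k_0/2$, $k_0/2\le k\le2k_0$ and $k>2k_0$ separately. □

### 3.4. Extrapolation

Let $(Z_u)$ be a compound Poisson process with unit rate and jump distribution $F$. Then $U(I)=\int_0^\infty P(Z_u\in I)\,du$. Let $U^\tau(I)$ be the same integral over $[0,\tau]$. We consider two settings:

- **(a)** $F\in\mathscr F_b$, the sample lies in $[1,b]^n$, $I$ is an interval of length at most $b$, and $G=1$.
- **(b)** $F$ is any distribution on $\mathbb R$, $I=(-\infty,t]$, and $G=\tau^2$.

**PROPOSITION 3.7.** *Let $0<H\le n\le\tau$. In either setting there is a finite signed measure $W$, computed from $X_1,\dots,X_n$, such that for all $F$ and $I$ in that setting,*
$$|W(I)|\le CGe^H,\qquad|E_FW(I)-U_F^\tau(I)|\le CG\exp\Big(-\frac{Hn}{64\tau}\Big).$$

PROOF. For $\operatorname{Re}s>-1/2$ put
$$\zeta_s(w)=\frac{1-w}{1+s(1-w)}=\frac1{1+s}-\sum_{j\ge1}\frac{s^{j-1}}{(1+s)^{j+1}}w^j.$$
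Since $|s|<|1+s|$, the coefficient sequence is a holomorphic $\ell^1$-valued function of $s$. Let $A_s=\int\zeta_s[x]\,F(dx)$, with the bracket notation of subsection 3.1, and define
$$g(s)=\int_0^\tau\exp(-uA_s)(I)\,du.$$
The exponential is taken in the convolution algebra of finite complex measures. The function $g$ is holomorphic, and $g(0)=U^\tau(I)$ because $A_0=\delta_0-F$.

Now let $\operatorname{Re}s\ge-1/4$, and put $\lambda=\frac12+\operatorname{Re}s$ and $a^{(s)}=1-\lambda\zeta_s$. For $|w|=1$, $w\ne1$, we have $\operatorname{Re}(1/\zeta_s(w))=\lambda$. Therefore
$$|a^{(s)}(w)|^2=1-\lambda^2|\zeta_s(w)|^2\le1-\frac{|1-w|^2}{16(1+2|s|)^2}.$$
Also $|s/(1+s)|^2=1-2\lambda/|1+s|^2$. It follows that $a^{(s)}$ is admissible with $\beta=\lambda$ and $\kappa=c|1+s|^{-2}$, and that its coefficients have $\ell^1$-norm at most 2.

Since $\lambda A_s=\delta_0-E_Fa^{(s)}[X_1]$, expanding the exponential gives
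$$g(s)=\sum_{k\ge0}p_k\,E_F\,a^{(s)}[X_1,\dots,X_k](I),\qquad p_k=\lambda P\{\operatorname{Poisson}(\tau/\lambda)>k\}.\tag{3.6}$$
Here $p_k\le\lambda$ and $\sum(k+1)p_k=\tau+\tau^2/(2\lambda)\le3\tau^2$. We use Proposition 3.6 in setting (a) and Corollary 3.4 in setting (b). They give a fixed positive integer $\alpha$ such that
$$\sum_kp_k\,|a^{(s)}[X_1,\dots,X_k](I)|\le CG|1+s|^\alpha.\tag{3.7}$$

On the line $\operatorname{Re}s=R:=8\tau/n$ we have $\tau/\lambda\le n/8$, so $p_k\le\lambda e^{n-2k}$. On this line, after increasing $\alpha$ if necessary, the part of (3.7) with $k>n$ is at most $CG|1+s|^\alpha e^{-n}$.

Put $q=H/(2R)$ and
$$\varphi(s)=\frac{e^{qs}}{2\pi i\,s(1+s)^{\alpha+1}}.$$
By (3.7) and the residue theorem, with both lines oriented upwards,
$$g(0)=\int_{\operatorname{Re}s=R}g\varphi\,ds-\int_{\operatorname{Re}s=-1/4}g\varphi\,ds.$$
The second integral has modulus at most $CGe^{-q/4}$. Define
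$$W=\operatorname{Re}\int_{\operatorname{Re}s=R}\ \sum_{k=0}^np_k\,a^{(s)}[X_1,\dots,X_k]\ \varphi(s)\,ds.$$
This is a finite measure by the $\ell^1$ bound above, and $|W(I)|\le CGe^{H/2}$ by (3.7). By (3.6), its bias as an estimator of $g(0)$ is at most $CG(e^{H/2-n}+e^{-q/4})$. Finally, $q/4=Hn/(64\tau)\le n/2$. □

### 3.5. Sampling with and without replacement

Let $F\in\mathscr F_b$ have mean $\mu$. Wald's identity at the first passage over $t\ge0$ reads
$$\mu U(t)=t+\int_0^b(1-F(v))\,U([t-v,t])\,dv.\tag{3.8}$$
The integral is the mean overshoot, so it lies in $[0,b]$.

Given the sample, let $Y_1,\dots,Y_n$ be a uniformly random permutation of it, and put $S_k=Y_1+\dots+Y_k$. Frees' estimator with all $n$ terms is
$$\tilde U_n(t)=\sum_{k=0}^nP(S_k\le t).$$
In this subsection the sample is held fixed.

**PROPOSITION 3.8.** *For $n\ge2$, every sample in $[1,b]^n$ and $0\le t\le n/64$,*
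$$|\hat U_n(t)-\tilde U_n(t)|\le C(1+t)/n.$$

PROOF. We first compare the masses of $I=[t-v,t]$, where $0\le v\le b$. Let $P_u$ and $Q_u$ be the laws of $\sum\epsilon_iX_i$, with the $\epsilon_i$ independent Poisson$(u)$ and Bernoulli$(u)$ variables, respectively. Then
$$\hat U_n=n\int_0^\infty P_u\,du,\qquad\tilde U_n=(n+1)\int_0^1Q_u\,du.$$
For $u\ge1/16$, both laws give $[0,t]$ mass at most $e^{t-nu/2}\le e^{-nu/4}$. These $u$ contribute $O(e^{-n/64})$.

For complex $z$ with $|z|\le1/8$ put
$$f_z(w)=1-\frac{1-e^{-z(1-w)}}{2z},\qquad f_0(w)=\frac{1+w}2.$$
The exponential series shows that $|f_z-f_0|\le|1-w|^2/24$ on the unit circle, and that the coefficients of $f_z-f_0$ have $\ell^1$-norm at most $1/6$. Since $|f_0|\le1-|1-w|^2/8$ on the circle, $f_z$ is admissible with $\beta=1/2$ and an absolute $\kappa$.

The absolute coefficients of $f_z$, weighted by $e^{-j}$, sum to at most $\frac12+\frac1{2e}+\frac16<e^{-1/7}$. Thus $g_k(z):=f_z[Y_1,\dots,Y_k](I)$ satisfies $|g_k(z)|\le e^{t-k/7}$. Using this for $k>14t$ and Proposition 3.6 for $k\le14t$, we obtain
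$$\sum_k(k+1)|g_k(z)|\le C(1+t).$$
Cauchy's formula on $|z|=1/8$ now yields
$$\sum_k(k+1)\sup_{0<u\le1/16}\frac{|g_k(u)-g_k(0)|}u\le C(1+t).$$

The series $1-2u+2uf_z$ is the Poisson$(u)$ generating function for $z=u$, and the Bernoulli$(u)$ generating function for $z=0$. Hence, with $\pi_k(u)$ the binomial$(n,2u)$ probabilities,
$$P_u(I)-Q_u(I)=\sum_k\pi_k(u)\,E\{g_k(u)-g_k(0)\}.$$
Now $\int_0^{1/2}u\pi_k(u)\,du=(k+1)/\{4(n+1)(n+2)\}$ and $\tilde U_n(I)\le b+1$. It follows that
$$|\hat U_n(I)-\tilde U_n(I)|\le C(1+t)/n.\tag{3.9}$$

It remains to show that $\tilde U_n$ satisfies (3.8) for $F=\hat F_n$, up to an error $O(t/n)$. Let $N$ be the first $k$ with $S_k>t$, and let $\bar X$ be the sample mean. Given the past, $Y_{k+1}$ has mean $\bar X-(S_k-k\bar X)/(n-k)$. Thus
$$ES_N=\bar X\tilde U_n(t)-\sum_{1\le k\le t}\frac{E[S_k-k\bar X;\ S_k\le t]}{n-k}.$$

Hoeffding's (1963) inequality for sampling without replacement gives
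$$P(|S_k-k\bar X|\ge y)\le2e^{-2y^2/(kb^2)}.$$
Since $S_k-k\bar X$ has mean zero, we may replace $\{S_k\le t\}$ by its complement when $t>k\bar X$. The $k$th numerator therefore has modulus at most $C\sqrt t\exp\{-c(t-k\bar X)^2/t\}$, and the sum is $O(t/n)$.

On the other hand,
$$ES_N-t=\sum_{k\le t}E[(S_k+Y_{k+1}-t)^+;\ t-b\le S_k\le t].$$
The conditional law of $Y_{k+1}$ is within $k/n$ of $\hat F_n$ in total variation, and at most $b+1$ of the $S_k$ lie in $[t-b,t]$. So
$$ES_N-t=\int_0^b(1-\hat F_n(v))\,\tilde U_n([t-v,t])\,dv+O(t/n).$$
Compare with (3.8) for $\hat U_n$ and use (3.9). □

### 3.6. Polynomials

We use two classical facts about real polynomials $Q$ of degree at most $d$ [see Achieser (1956)]. Markov's inequality states that
$$\max_{[0,1]}|Q'|\le2d^2\max_{[0,1]}|Q|.$$
Chebyshev's formula for the best approximation of a reciprocal gives, for $K>1$,
$$\max_{1/K\le p\le1}\Big|Q(p)-\frac1p\Big|\ge\frac{K-1}2\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^d.\tag{3.10}$$

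Under a two-point distribution with weights $1-p$ and $p$, a statistic $V$ has mean
$$P(p)=\sum_{j=0}^nv_j\binom njp^j(1-p)^{n-j}.$$
Here $v_j$ is its conditional mean given $j$ occurrences of the second point. By Jensen's inequality,
$$v_j^2\binom njp^j(1-p)^{n-j}\le E_pV^2.\tag{3.11}$$
At $p=j/n$ the binomial probability in (3.11) is at least $1/(n+1)$.

**LEMMA 3.9.** *If $\max|v_j|\le A$ and $0<\eta\le A$, then $P$ is within $\eta$, on $[0,1]$, of a polynomial of degree at most $\sqrt{2n\log(2nA/\eta)}$.*

PROOF. Put $p=\sin^2(\theta/2)$, so that $P$ becomes an even trigonometric polynomial. For $\operatorname{Im}\theta=y$ we have $|p|+|1-p|=\cosh y$, whence $|P|\le Ae^{ny^2/2}$. Shifting the contour by $|j|/n$ bounds the $j$th Fourier coefficient by $Ae^{-j^2/(2n)}$. Delete the terms with $|j|$ above the stated degree. There are at most $2n$ of them, each at most $\eta/(2n)$ in modulus. □

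### 3.7. Proofs of Theorems

PROOF OF THEOREM 2.1. Choose an irrational $y\in(1,b]$ and let $F_p=(1-p)\delta_1+p\delta_y$. For an integer $k\ge1$, choose $\delta\in(0,1)$ such that $k$ is the only point $i+jy$, $i,j\in\mathbb N_0$, in $(k-\delta,k]$. The renewal mass of this interval is $(1-p)^k$. Thus $V=T(k)-T(k-\delta)$ satisfies
$$|E_pV-(1-p)^k|\le\varepsilon:=2(1+k)B(T),\qquad0\le p\le1.$$

In (i) we have $V\ge0$, so
$$E_{1/n}V\ge(1-1/n)^nE_0V\ge E_0V/4.$$
With $k=3n$ this gives $e^{-3}+\varepsilon\ge(1-\varepsilon)/4$. Hence $\varepsilon\ge0.16$, which proves (i).

In (ii) we may assume that $B(T)\le1$. Since $\|U\|\le1$, we have $E_pV^2\le4(1+k)^2(M+2)^2$. For every $k\le20n^2$, (3.11) and Lemma 3.9 then give a polynomial $Q$ within $1/8$ of $E_pV$, of degree at most
$$d=\min\big\{n,\ \lceil C\sqrt{n\log(nM)}\,\rceil\big\}.$$
In (iii) we simply take $Q(p)=E_pV$ and $d=n$.

In both cases choose $k=20d^2$, and suppose that $\varepsilon\le1/8$. Then $|Q(p)-(1-p)^k|\le1/4$, so
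$$Q(0)-Q(2/k)\ge\tfrac12-e^{-2}>\tfrac13.$$
Markov's inequality bounds the same difference by $5d^2/k=1/4$, a contradiction. Hence $B(T)\ge1/\{16(1+20d^2)\}$. □

PROOF OF THEOREM 2.2. For $t\le n/64$, $\tilde U_n(t)$ is unbiased, so Proposition 3.8 bounds the bias of $\hat U_n(t)$ by $C(1+t)/n$. For larger $t$ we use (3.8), which gives
$$|U(t)-t/\mu|\le b,\qquad|\hat U_n(t)-t/\bar X|\le b.$$
Since $E(1/\bar X)=1/\mu+O(1/n)$ uniformly on $\mathscr F_b$, part (i) follows.

For (ii), put $T_{n,H}(t)=\tilde U_n(t)$ if $t<n/64$. Both required bounds hold there.

For $t\ge n/64$, construct $W$ by Proposition 3.7(a) from the first $\lfloor n/2\rfloor$ observations, with $H/3$ in place of $H$ and $\tau=n+4(\lfloor t\rfloor+1)$. For $I\subset(-\infty,t]$,
$$0\le U(I)-U^\tau(I)\le\int_\tau^\infty e^{t-u/2}\,du\le2e^{-t}.$$
Let $F'$ and $\mu'$ be the empirical distribution and the mean of the other observations. Let $\hat\sigma^2$ be the variance of the whole sample. Define
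$$T_{n,H}(t)=t\Big(\frac1{\bar X}-\frac{\hat\sigma^2}{n\bar X^3}\Big)+\int_0^b\frac{1-F'(v)}{\mu'}\,W([t-v,t])\,dv.$$

By Taylor expansion, the coefficient of $t$ has mean $1/\mu+O(n^{-2})$, and $(1-F'(v))/\mu'$ has mean $(1-F(v))/\mu+O(n^{-1})$. Both errors are uniform in $F$ and $v$. By independence, (3.8) and Proposition 3.7, the bias at $t$ is at most
$$C\big(tn^{-2}+n^{-1}+e^{-t}+e^{-cHn/t}\big)\le\frac{Ct}{nH}.$$
Moreover,
$$|T_{n,H}(t)-\hat U_n(t)|\le Ct/n+Ce^H\le Cte^H/n.$$
The integral term is bounded, and it is cadlag because $\tau$ is constant on each $[j,j+1)$. Thus $T_{n,H}\in D_{0,-1}$. □

PROOF OF THEOREM 2.3. Write $L=\log(K/\varepsilon)$ and $L_M=\log(M/\varepsilon)\ge L$.

*Lower bound.* For $1/K\le p\le1$, the distribution $(1-p)\delta_0+p\delta_{t+1}$ has $U(t)=1/p$. By (3.10), a polynomial within $2\varepsilon$ of $1/p$ on this range has degree at least $c\sqrt KL$. In particular, $n\ge c\sqrt KL$.

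It remains to show that $n\ge cKL^2/L_M$. We may assume that $M<\infty$ and $n\le KL$. We have $E_pT^2\le3M^2$. Apply (3.11) at $p=j/n$ if $j\ge n/K$, and at $p=1/K$ otherwise. In the second case the binomial probability is at least $(1-1/K)^n\ge e^{-2L}$. Hence $\max|v_j|\le e^{CL_M}$. Lemma 3.9 with $\eta=\varepsilon$ now gives $c\sqrt KL\le C\sqrt{nL_M}$, as required.

*Upper bound.* The sequence $F^{\star k}(t)$ is nonincreasing and submultiplicative, with sum at most $K$. Therefore
$$F^{\star k}(t)\le e^{1-k/(3K)},\qquad P(Z_u\le t)\le e^{1-u/(4K)}.$$
With $\tau=12KL$ it follows that $U(t)-U^\tau(t)\le\varepsilon/2$.

The statistic $\min\{N(t),\lceil\tau\rceil\}$ uses at most $\lceil\tau\rceil$ observations and has bias at most $\varepsilon$. Submultiplicativity gives $EN(t)^2\le2U(t)^2$, and truncation does not increase variance, so its variance is at most $K^2$. This settles the case $L_M\le C_1L$, for any fixed $C_1$.

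If $L_M>C_1L$, put
$$n=\lceil C_2(\sqrt KL+KL^2/L_M)\rceil.$$
If $n\ge\tau$, use the same statistic. Otherwise use $W((-\infty,t])$ from Proposition 3.7(b), with $H=\min\{n,L_M/2\}$. For $C_2\ge1$ we have $Hn\ge C_2KL^2/2$, and also $C\tau^2/\varepsilon\le e^{CL}$. The total bias is therefore at most $\varepsilon$ if $C_2$ is large. For finite $M$ the statistic is bounded by $C\tau^2e^{L_M/2}$, which is at most $M$ if $C_1$ is large. □

PROOF OF THEOREM 2.4. The lower bound follows from $\mathscr F_b\subset\mathscr G_b$.

For the upper bound, Wald's identity and the inequality of Daley (1980), in the form of Lemma 3.3 of Grübel and Pitts (1993), give
$$t^+/\mu\le U(t)\le(t\vee1)/\mu+EX^2/\mu^2.$$
In particular the zero estimator has bounded weighted bias, so we may assume that $n$ is large. Let $\tau=c_1n^2/\log n\ge n$.

For $t\le\tau/2$ use Proposition 3.7(b) with $H=n$. If $c_1$ is small, the bias for $U^\tau(t)$ is $O(n^{-2})$. The fourth moment bound gives $P(Z_u\le u/2)\le Cu^{-2}$ for $u\ge1$, so $U(t)-U^\tau(t)\le C/\tau$.

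For $t>\tau/2$ use
$$\frac tb\sum_{j=0}^n\prod_{i\le j}(1-X_i/b).$$
Its mean is $(t/\mu)\{1-(1-\mu/b)^{n+1}\}$, where $1\le\mu\le b$. Its weighted bias is therefore at most $C/\tau$. □

## 4. Comments

### 4.1. Other estimators

Frees (1986) proves consistency and pointwise asymptotic normality of his estimator. Schneider, Lin and O'Cinneide (1990) compare it with $\hat U_n$ by simulation. Harel, O'Cinneide and Schneider (1995) give further asymptotics for $\hat U_n$, and Markovich and Krieger (2006) study a histogram-type estimator. We know of no earlier minimax results on the bias.

For $F=(1-1/K)\delta_0+K^{-1}\delta_{t+1}$, Frees' estimator has bias of modulus $K(1-1/K)^{n+1}$. It therefore needs a sample of order $K\log(K/\varepsilon)$ in Theorem 2.3, which is the optimal order when $M$ is polynomial in $K/\varepsilon$.

Reweighting its terms cannot produce the square root. For $t>0$, a mean of the form $\sum_{k\le n}c_kF^{\star k}(t)$ takes the same value at $\delta_{t/n}$ and $\delta_{t/(n+1)}$, whose renewal functions differ by one at $t$. Bias below $1/2$ then forces $n>K-2$.

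### 4.2. Sources of the methods

The link between bias and polynomial approximation is classical, and our lower bounds use standard techniques. The orders $1/n$, $1/(n\log n)$ and $1/n^2$ also occur for the function $p\log p$ of a binomial parameter; see Paninski (2003) and Jiao, Han and Weissman (2017).

Estimating $(1-p)^k$ for $k>n$ is the extrapolation problem of Good and Toulmin (1956). Its $n\log n$ range is treated by Orlitsky, Suresh and Wu (2016), and Polyanskiy and Wu (2019) analyze it by complex methods. These results concern functions of single cell probabilities and sums of them. Our upper bounds apply to a nonlinear functional of the whole distribution, with no restriction on the number of support points.

The contour integral in subsection 3.4 is a Carleman formula [see Aizenberg (1993)]. For $s>0$, $1-\zeta_s$ is the generating function of a critical birth-and-death process.

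For $a(w)=(1+w)/2$, the order $k^{-1/2}$ in Proposition 3.6 is that of Erdős (1945). Equal steps $x_i$ lead to convolution powers of complex sequences, for which see Randles and Saloff-Coste (2015).

The sets $Q_r$ in Lemma 3.3 come from the inverse theorems of Arak [see Arak and Zaitsev (1988)] and of Tao and Vu (2009), which are compared by Götze, Eliseeva and Zaitsev (2015). The use of Cramer's rule follows the weight bound of Muroga, Toda and Takasu (1961). The level sets in Lemma 3.5 are in the spirit of Halász (1977).

### 4.3. Limitations

The exact orders in the weighted norm are proved only for lifetimes bounded away from zero and infinity. We have not removed the logarithm in Theorem 2.4. The lower bounds are worst-case statements based on discrete laws, and they need not persist under smoothness assumptions.

The new estimators establish what is attainable. We make no claim that they are easy to compute or that they reduce the mean squared error.

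### 4.4. Summary

On $\mathscr F_b$, the empirical renewal function has the smallest order of worst-case bias available to any estimator that is itself a renewal function. Giving up monotonicity gains a factor $\log n$ at no first-order cost. Any further gain in order requires superpolynomial variance, and no estimator goes below order $n^{-2}$.
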